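\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\vol}{\operatorname{vol}}

\title{Local Prediction-Powered Inference:\\ The Exact Size of Optimal Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local prediction-powered inference uses a predictor and unlabeled data to infer the value and the gradient of a regression function at a target point. The main theorem of Gu and Xia asserts that this reduces the covariance of local linear regression by a constant factor. We show that the assertion fails, and replace it by a sharp result. For an accurate predictor, we construct confidence sets that are smaller than the conventional ones by a power of the sample size. Their coverage, averaged over the target, holds in finite samples for every predictor. We then determine the optimal expected length and volume, including the leading constant. If the prediction error has scale $\tau_n$ and limiting shape $G$, the optimum for a $d$-dimensional target is $(\Lambda_k(G)+o(1))\tau_n^d$. Here $\Lambda_k$ is the value of an extremal problem over polynomials of even degree $k$, and $k$ changes at an infinite sequence of explicit thresholds for $\tau_n$. The result covers general error laws for the function value and elliptical error laws for the gradient. One procedure attains all these constants without knowing $\tau_n$, $G$ or $k$.
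\end{abstract}

\section{Introduction}\label{sec:intro}

Many applications require the mean response at a particular input, together with its sensitivity to each feature. In the model
\begin{equation}\label{eq:model}
Y_i=m(X_i)+\varepsilon_i,\qquad X_i\in\R^p,
\end{equation}
these are $m(x)$ and $\nabla m(x)$. Local polynomial regression estimates both \cite{fan,lu}. It uses only the labels near $x$, so its confidence sets are large when labels are expensive.

Prediction-powered inference (PPI), due to Angelopoulos et al.\ \cite{ppi}, supplements $n$ labeled observations with $N$ unlabeled ones and a predictor $F$. Gu and Xia \cite{gx} combined it with local linear regression. Their main result, Theorem 3 of \cite{gx}, states that a good predictor lowers the asymptotic covariance by a constant factor. They deduce a shorter interval for $m(x)$ and a smaller ellipsoid for $\nabla m(x)$, and they ask for a criterion that identifies a good predictor.

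There are two obstacles. First, the covariance inequality is false: the two estimators agree to first order, and they are identical when $F$ is affine. Second, by an argument of Low \cite{low}, a set that is uniformly valid at one prescribed point cannot improve on the conventional rate, even if $F=m$.

The situation changes when coverage is averaged over targets drawn from the design, as it is in the simulations of \cite{gx}. All labels can then be used to learn how large the prediction error is. They may reveal a few moments of the error even when they reveal almost nothing about its value at any point. We show that these moments determine exactly what can be achieved.

Our main result is Theorem \ref{thm:main}. Let $m$ be $\beta$-smooth, and let the target be $m(x)$ (write $s=0$, $d=1$) or $\nabla m(x)$ (write $s=1$, $d=p$). Suppose that the error of the predicted target has scale $\tau_n$ and shape $G$, that $N$ is large enough, and that for some even $k$,
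\[
n^{-\frac{\beta-s}{2\beta+p-p/k}}\ll\tau_n\ll n^{-\frac{\beta-s}{2\beta+p-p/(k+2)}} .
\]
Then, for the laws $G$ described in Section \ref{sec:const}, the minimax expected volume is $(\Lambda_k(G)+o(1))\tau_n^d$, where
\begin{equation}\label{eq:Lambda}
\Lambda_k(G)=\inf\left\{\int_{\R^d}(1-Q(t))_+\,dt:\ Q\ge0\text{ a polynomial of degree}\le k,\ \int Q\,dG\le\alpha\right\}.
\end{equation}
We also find the optimal rate for arbitrary, possibly discontinuous, predictors (Theorem \ref{thm:rate}). For an accurate predictor the gain over conventional sets is a power of $n$. Such a gain persists with pointwise coverage at all but a polynomially small fraction of targets (Corollary \ref{cor:point}).

Section \ref{sec:rel} reviews earlier work. Section \ref{sec:theo} gives the procedure and the theorems, Section \ref{sec:ex} evaluates the constants, and Section \ref{sec:con} concludes. The proofs are in Appendix \ref{app}.

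\section{Related Works}\label{sec:rel}

\subsection{Confidence Sets in Nonparametric Regression}

Coverage averaged over the target goes back to Wahba \cite{wahba}. Robins and van der Vaart \cite{rv} constructed confidence balls around a preliminary estimator by estimating its squared error. Cai, Low and Ma \cite{clm} obtained adaptive bands that may miss a small set of points. The exponent $2\beta/(4\beta+p)$, which appears in Theorem \ref{thm:rate} for function values, is familiar from this literature. Lee and Barber \cite{lb} use the same coverage criterion as we do. For covariates spread over $M$ atoms, they obtain intervals around a given predictor whose length has the order of the prediction error plus $M^{1/4}n^{-1/2}$. These works determine orders of magnitude, whereas our main theorem determines the constant.

Armstrong, Koles\'ar and Plagborg-M{\o}ller \cite{akp} control average coverage in the normal means problem by guarding against all distributions with prescribed moments. This is the closest precedent for our construction. There the analyst chooses the number of moments. Here the scale of the error dictates it, and we prove optimality among all valid procedures.

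Several tools are borrowed. The thresholds above are, for $s=0$ and $p=1$, the rates of Lepski, Nemirovski and Spokoiny \cite{lns} for estimating even $L_k$ norms. We use their method of moment-matching priors; see also Kania et al.\ \cite{kania}. The duality between moment constraints and polynomials is classical \cite{isii}. We also use the randomized Markov inequality of Ramdas and Manole \cite{rm}, the symmetric treatment of the test point from conformal prediction \cite{vovk}, and the layered functions known as laminates in the calculus of variations \cite{muller}.

\subsection{Prediction-Powered Inference}

PPI \cite{ppi} and PPI++ \cite{ppipp} address finite-dimensional parameters. Xu, Witten and Shojaie \cite{xws} showed that predictions bring no efficiency gain for well-specified parameters. Theorem \ref{thm:fixed}(a) is a local counterpart of this observation.

After \cite{gx}, Sui et al.\ \cite{sui} developed fixed-point inference based on localization in a reproducing kernel Hilbert space. They prove asymptotic normality and a variance decomposition. Their rate is the usual labeled-sample minimax rate, up to logarithms. Zhou \cite{zhou} studied estimation with a predictor of $L_2$ error $\delta$ and found the leading integrated risk $\min\{\delta^2,n^{-2\beta/(2\beta+p)}\}$. Neither paper gives confidence sets that shrink faster than the conventional rate. Our local estimators use the augmented inverse probability weighting of Robins, Rotnitzky and Zhao \cite{rrz}.

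\section{Theory}\label{sec:theo}

\subsection{Preliminaries}

We observe independent i.i.d.\ samples $\mathcal L=\{(X_i,Y_i)\}_{i\le n}$ and $\mathcal U=\{\widetilde X_i\}_{i\le N}$, with $N\ge n\ge3$, and the values of $F$ at all $n+N$ covariates. Fix $s\in\{0,1\}$ and $\beta>s$. The target is $\theta(x)=\nabla^sm(x)\in\R^d$, where $\nabla^0m=m$ and $d=p^s$.

Let $\ell=\lceil\beta\rceil-1$. The class $\Sigma(L)$ consists of the functions on $[0,1]^p$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$.

\begin{assumption}\label{as}
The constants $\beta,L,\sigma>0$ and $\kappa\ge1$ are known, and:

(i) the covariates of both samples have a density $f$ on $[0,1]^p$ with $\kappa^{-1}\le f\le\kappa$;

(ii) $m\in\Sigma(L)$, $\E(\varepsilon\mid X)=0$ and $\E(\varepsilon^2\mid X)\le\sigma^2$;

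(iii) $F:[0,1]^p\to[-L,L]$ is measurable and does not depend on the samples.
\end{assumption}

The bound in (iii) can be enforced by clipping. A \emph{rule} assigns to each $x$ a set $\C(x)\subset\R^d$, in a jointly measurable and possibly randomized way. Let $X_0\sim f$ be independent of the data, and let $\alpha\in(0,1)$. The rule is \emph{honest} if
\begin{equation}\label{eq:honest}
\PP\{\theta(X_0)\in\C(X_0)\}\ge1-\alpha\quad\text{whenever Assumption \ref{as} holds.}
\end{equation}
Its size is $\E\vol\C(X_0)$, where $\vol$ is Lebesgue measure. The relevant scales are
\[
r_k=n^{-\frac{\beta-s}{2\beta+p-p/k}}\quad(k=2,4,\dots,\infty),\qquad
\widetilde r=\left(\frac{\log^2N}{N}\right)^{\frac{\beta-s}{p}} .
\]
Thus $r_2<r_4<\dots<r_\infty$, and $r_\infty$ is the conventional rate.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $V_d$ for the volume of the unit ball. Constants $c,C>0$ depend on $p,\beta,L,\sigma,\kappa$ and on the order of any moment under discussion. In lower bounds they may also depend on $\alpha$ and $G$.

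\subsection{Conventional Estimation and Fixed Targets}

Let $\mathcal A$ and $\widetilde{\mathcal A}$ be the linear maps that send responses on $\mathcal L$ and on $\mathcal U$ to the local linear intercept and slope at $x$, with kernel $K$ and bandwidth $h$. The two estimators compared in \cite{gx} are
\[
\widehat\theta^{\rm con}=\mathcal AY,\qquad \widehat\theta^{\rm PP}=\widetilde{\mathcal A}F-\mathcal A(F-Y).
\]

\begin{theorem}\label{thm:fixed}
(a) Whenever these estimators are defined, they have the same covariance given the covariates, and they are equal if $F$ is affine. Suppose further that Assumption \ref{as} holds, $K$ is a bounded density with compact support, $F$ is $C^2$ near the interior point $x$, $h\to0$ and $nh^p\to\infty$. Then
\[
\sqrt{nh^p}\,\operatorname{diag}(1,hI_p)\,(\widehat\theta^{\rm PP}-\widehat\theta^{\rm con})=O_P(h^2).
\]
(b) Fix $x$ and $F\in\Sigma(L/2)$, with uniform design and $N(0,\sigma^2)$ noise. If $\PP\{\theta(x)\in\C(x)\}\ge1-\alpha$ for every $m\in\Sigma(L)$, then $\E\vol\C(x)\ge c\,r_\infty^d$ at $m=F$.
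\end{theorem}

The example $m=F=1+x_1$ therefore contradicts the strict covariance inequality in Theorem 3 of \cite{gx}. The proof there replaces a random Gram matrix by its mean in a product with an uncentered vector. This creates a variance term proportional to $m(x)^2$ which the estimator does not have. Part (b) is Low's bound \cite{low}. It shows that a gain in rate requires some relaxation of coverage at every point, such as \eqref{eq:honest}.

\subsection{Local Prediction-Powered Moment Estimator}

Take three disjoint parts of $\mathcal U$, each of size $N_0=\lfloor N/3\rfloor$. They provide a center for the confidence set, local estimates of $\theta$, and points at which the two are compared.

\paragraph{Center.} Let $\widetilde F$ be a measurable choice of minimizer of $\sum_i(g(\widetilde X_i)-F(\widetilde X_i))^2$ over the compact class $g\in\Sigma(L)$, the sum running over the first part. Put
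\[
T=\nabla^s\widetilde F,\qquad e=\theta-T .
\]

\paragraph{Local weights.} For $y\in(0,1]$ let $[y]=1/\lfloor1/y\rfloor$, which lies between $y$ and $2y$. Define
\[
h_k=\big[\max\{r_k,\widetilde r\}^{1/(\beta-s)}\big],\qquad b_k=h_k^{\beta-s}\asymp r_k+\widetilde r .
\]
When $1/h$ is an integer, partition the cube into $M=h^{-p}$ cells of side $h$. Let $u(x)\in[0,1]^p$ be the rescaled position of $x$ in its cell, and let $\psi$ be the vector of monomials of degree at most $\ell$. For a sample $\{x_i\}$ of expected size $N'$, put $\lambda=N'h^p$. A cell is \emph{regular} if it contains at most $2\kappa\lambda$ points and these satisfy
\[
\sum_i\psi(u(x_i))\psi(u(x_i))^T\succeq\frac{\lambda}{2\kappa}\int_{[0,1]^p}\psi\psi^T .
\]
For $x$ in a regular cell, let $\sum_iw_i(x)y_i$ be $\nabla^s$, at $x$, of the least squares polynomial of degree $\ell$ fitted to responses $y_i$ in that cell. In other cells set $w_i(x)=0$.

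\paragraph{Local estimates.} Draw independent Poisson numbers with means $n/2$ and $N_0/2$. Pool that many points from $\mathcal L$ and from the second part of $\mathcal U$, respectively. With $\pi=n/(n+N_0)$, give each pooled point the response
\[
Y_i^*=F(X_i)+\pi^{-1}\mathbf 1\{i\text{ is labeled}\}\,(Y_i-F(X_i)).
\]
For each even $k$, assign the pooled points independently and uniformly to $k(2d+1)$ folds. Fold $l$ yields $\widehat\theta_l=\sum_iw_iY_i^*$, with weights computed from that fold at side $h_k$. Let $\widehat\theta_\infty$ be the same estimator computed from the whole pool at side $h_\infty$.

If a Poisson number exceeds the available sample size, we will simply report $[-L,L]^d$. This has probability at most $2e^{-cn}$. In the analysis we extend the samples to infinite sequences, so that all the estimators are always defined.

\paragraph{Moments.} For a target $x$, let $\nu$ be the empirical law of the third part of $\mathcal U$ together with $x$. Write
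\[
\mu_j=\int e^{\otimes j}\,d\nu,\qquad \|e\|_k=\Big(\int|e|^k\,d\nu\Big)^{1/k}.
\]
Arrange the folds in $2d+1$ groups of $k$. For $1\le j\le k$, each group gives the estimate
\begin{equation}\label{eq:prod}
\int(\widehat\theta_1-T)\otimes\dots\otimes(\widehat\theta_j-T)\,d\nu ,
\end{equation}
where the folds are numbered within the group. Let $\widehat\mu_{k,j}$ be the entrywise median over the groups.

\begin{theorem}\label{thm:mom}
Let Assumption \ref{as} hold and take $x=X_0$. For every even $k$ there is a constant $C_k^*\ge1$ such that
\[
W_k=\max_{1\le j\le k}\frac{|\widehat\mu_{k,j}-\mu_j|}{b_k(b_k+\|e\|_k)^{j-1}}\qquad\text{satisfies}\qquad \E W_k^{2d}\le(C_k^*)^{2d}.
\]
Also, $\sup_x\E|\widehat\theta_\infty(x)-\theta(x)|^2\le(C^*_\infty r_\infty)^2$ for a constant $C_\infty^*$.
\end{theorem}

So the first $k$ moments can be estimated on their own scale as soon as $\|e\|_k\gg b_k$. This remains true when each local estimate is mostly noise, and when most cells contain no label.

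\subsection{Confidence Set and Coverage Probability}

Choose $\gamma\in(0,\alpha/4]$ and put
\[
t_k=C_k^*b_k\sqrt{2^k/\gamma},\qquad S_k=2d\,|\widehat\mu_{k,k}|^{1/k}+2(2d)^kt_k .
\]
For even $k\le n$, call a nonnegative polynomial $Q(t)=q_0+\sum_{j=1}^k\langle q_j,t^{\otimes j}\rangle$ \emph{certified} if
\begin{equation}\label{eq:cert}
q_0+\sum_{j=1}^k\Big(\langle q_j,\widehat\mu_{k,j}\rangle+|q_j|\,t_kS_k^{j-1}\Big)<\alpha-2\gamma .
\end{equation}
The left side is an upper confidence bound for $\int Q(e)\,d\nu$.

Write $\V(Q)=\int(1-Q)_+$. Among the certified polynomials of all these degrees, choose $\widehat Q$ with $\V(\widehat Q)$ within $b_2^d$ of the infimum. The choice can be made measurably, since a small upward perturbation gives rational coefficients and preserves \eqref{eq:cert}. With $U$ independent and uniform on $[0,1]$, set
\begin{equation}\label{eq:set}
\widehat\C(x)=T(x)+\{t:\widehat Q(t)\le U\}.
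\end{equation}
The volume of this set, averaged over $U$, is $\V(\widehat Q)$. If the ball with center $\widehat\theta_\infty(x)$ and radius $C_\infty^*r_\infty/\sqrt\gamma$ has volume less than $\V(\widehat Q)$, we take that ball as $\widehat\C(x)$ instead.

\begin{theorem}\label{thm:cover}
The rule $\widehat\C$ is honest for all $N\ge n\ge3$.
\end{theorem}

The guarantee accounts for smoothing bias and requires no accuracy of $F$. For $d=1$, the set \eqref{eq:set} is a union of at most $(\deg\widehat Q)/2$ intervals.

\subsection{Optimal Rate and the Criterion for a Good Predictor}

\begin{theorem}\label{thm:rate}
For $\delta\ge0$, let $\mathcal P(\delta)$ consist of the problems that satisfy Assumption \ref{as} and $\E(F(X)-m(X))^2\le\delta^2$.

(a) For every $\delta$, with $C$ independent of $\alpha$ and $\gamma$,
\[
\sup_{\mathcal P(\delta)}\E\vol\widehat\C(X_0)\le C\gamma^{-d}\min\big\{r_\infty,\ \delta^{1-s/\beta}+r_2+\widetilde r\big\}^d .
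\]
(b) Every honest rule satisfies
\[
\sup_{\mathcal P(\delta)}\E\vol\C(X_0)\ge c\min\big\{r_\infty,\ \delta^{1-s/\beta}+r_2+N^{-(\beta-s)/p}\big\}^d .
\]
\end{theorem}

The bounds agree up to a logarithmic factor in the term involving $N$. They answer the question of \cite{gx} in the minimax sense: a predictor improves the order of the confidence sets if and only if $\delta=o(n^{-\beta/(2\beta+p)})$. This is also the threshold for estimation in \cite{zhou}, but for inference the gain stops at $r_2$.

If $p<4\beta$, then $N=n$ already gives the best order. If $p>4\beta$, further unlabeled data help until $N$ reaches $n^{2p/(4\beta+p)}$, up to logarithms.

Letting $\alpha$ tend to zero gives a statement about individual targets.

\begin{corollary}\label{cor:point}
Let $\delta\le n^{-b}$ with $b>\beta/(2\beta+p)$. There is $a>0$ such that, with $\alpha=n^{-2a}$, $\gamma=\alpha/4$ and $n$ large, every problem in $\mathcal P(\delta)$ satisfies
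\[
\PP\{\theta(x)\in\widehat\C(x)\}\ge1-n^{-a},\qquad \E\vol\widehat\C(x)\le n^{-a}r_\infty^d
\]
for all $x$ outside a set of design probability at most $2n^{-a}$. The coverage statement holds without the condition on $\delta$.
\end{corollary}

By Theorem \ref{thm:fixed}(b), a rule of this size cannot keep pointwise coverage for all $m$ without an exceptional set.

\subsection{Optimal Constant}\label{sec:const}

Fix $\alpha$, an even $k\ge2$, and a law $G$ on $\R^d$ with finite $k$th moment. A sequence of problems satisfying Assumption \ref{as} has \emph{error profile} $(\tau_n,G)$ if $F_n\in\Sigma(L)$ and the law of
\[
\nabla^s(m_n-F_n)(X)/\tau_n
\]
converges to $G$ in the Wasserstein distance of order $k$. This means weak convergence together with convergence of the $k$th absolute moment.

For $d=1$, call $G$ \emph{admissible} if its support is infinite. For $d\ge2$, call $G$ admissible if it is the law of $\mu+\xi B\omega$, where $B$ is invertible, $\omega$ is uniform on the unit sphere, and $\xi$ is an independent symmetric real variable with infinite support. Every nondegenerate Gaussian law is admissible.

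\begin{theorem}[Main theorem]\label{thm:main}
Let $\tau_n\to0$ be positive and let $\Lambda_k$ be given by \eqref{eq:Lambda}.

(a) Suppose that $\gamma=\gamma_n\to0$ and $\sqrt{\gamma_n}\,\tau_n/(r_k+\widetilde r)\to\infty$. Along every sequence with error profile $(\tau_n,G)$,
\[
\limsup_{n\to\infty}\ \tau_n^{-d}\,\E\vol\widehat\C(X_0)\le\Lambda_k(G).
\]
(b) Suppose that $G$ is admissible and $\tau_n/r_{k+2}\to0$. For every sequence of honest rules $\C_n$ and of predictors $F_n\in\Sigma(L/2)$, there is a sequence of problems with these predictors and error profile $(\tau_n,G)$ along which
\[
\liminf_{n\to\infty}\ \tau_n^{-d}\,\E\vol\C_n(X_0)\ge\Lambda_k(G).
\]
This holds for every $N$, even for rules that are given $f$, $F_n$, $\tau_n$ and $G$.
\end{theorem}

Hence, for admissible $G$, the minimax expected volume is $(\Lambda_k(G)+o(1))\tau_n^d$ throughout the range
\[
r_k+\widetilde r\ll\tau_n\ll r_{k+2}.
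\]
The single choice $\gamma_n=\min\{\alpha/4,1/\log n\}$ attains it for every $k$ and $G$ whenever $\tau_n\ge(r_k+\widetilde r)\log n$.

The proofs give two further statements. First, if $s=0$ and $F$ can be evaluated at the target, one may take $T=F$. Part (a) then needs no smoothness of $F_n$, so it covers tree ensembles. Second, the lower bounds persist for rules that are required to be honest only under the Gaussian noise of \cite{gx}. This holds for Theorem \ref{thm:rate}(b) when $p\le4\beta$, and for Theorem \ref{thm:main}(b) when $p\le2\beta(k+2)$.

\section{Examples}\label{sec:ex}

\begin{proposition}\label{prop}
(a) If $G$ has nonsingular covariance $\Omega$ and $\alpha\le d/(d+2)$, then
\[
\Lambda_2(G)=\frac{2V_d}{d+2}\Big(\frac d\alpha\Big)^{d/2}\sqrt{\det\Omega}.
\]
(b) If $G=N(\mu,\Omega)$ with $\Omega$ nonsingular, then $\Lambda_k(G)$ decreases to $V_d\,\{\chi^2_d(1-\alpha)\}^{d/2}\sqrt{\det\Omega}$ as $k\to\infty$. It is strictly larger than this limit for every $k$.
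\end{proposition}

The limit in (b) is the volume of the usual chi-square ellipsoid. Even when the prediction error is asymptotically Gaussian, no honest rule attains that volume uniformly in any of the ranges of Theorem \ref{thm:main}. The optimal constant drops at infinitely many of the thresholds.

As an illustration, take $p=10$, the dimension of the simulations in \cite{gx}, and $\beta=3$. Then $N=n$ suffices. For the function value, with $G=N(0,1)$ and $\alpha=0.05$, we obtain the following lengths.
\begin{center}
\begin{tabular}{ll}
\toprule
Scale of the prediction error & Optimal length divided by $\tau_n$\\
\midrule
$n^{-3/11}\ll\tau_n\ll n^{-2/9}$ & $\Lambda_2=4/(3\sqrt\alpha)\approx5.96$\\
$n^{-2/9}\ll\tau_n\ll n^{-9/43}$ & $\Lambda_4\le\frac85\,60^{1/4}<4.46$\\
$r_k\ll\tau_n\ll r_{k+2}$, $k$ large & $\Lambda_k\downarrow2z_{0.975}\approx3.92$\\
\bottomrule
\end{tabular}
\end{center}
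The second row uses $Q(t)=\alpha t^4/3$. The conventional length has order $n^{-3/16}$, and a sufficiently accurate predictor reduces it to $n^{-3/11}$. For the gradient, the order of the volume falls from $n^{-5/4}$ to $n^{-20/11}$.

\section{Conclusions}\label{sec:con}

A smooth predictor based on the same covariates does not reduce the first-order variance of the local estimator of \cite{gx}. It helps in a different way: it supplies a center whose error the labels can certify. This leads to
\begin{itemize}
\item finite-sample coverage at a random target, for every predictor;
\item a polynomial reduction in length and volume, with a criterion for when the order improves;
\item the exact optimal constant between consecutive thresholds.
\end{itemize}

The following questions are not settled here:
\begin{itemize}
\item the constant at the critical scales $\tau_n\asymp r_k$, and for non-elliptical gradient errors;
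\item whether the logarithm in $\widetilde r$ can be removed;
\item an efficient implementation with practical values of $C_k^*$.
\end{itemize}

\appendix
\section{Proof of Theorems}\label{app}

Reporting $[-L,L]^d$ when a Poisson number is too large can only increase coverage. It adds at most $Ce^{-cn}=o(r_2^d)$ to the expected volume. We therefore analyze the procedure with the extended samples.

\subsection{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
(a) The difference of the estimators is $\widetilde{\mathcal A}F-\mathcal AF$. It depends only on the covariates. It vanishes for affine $F$, because both maps reproduce affine functions.

For the last claim, put $z(y)=(1,(y-x)^T/h)^T$ and $K_h(y)=h^{-p}K((y-x)/h)$. For small $h$, the matrix $\E K_hzz^T$ has eigenvalues bounded away from zero, and its empirical version differs from it by $o_P(1)$. Let $b=(\E K_hzz^T)^{-1}\E K_hzF$ and $g=F-z^Tb$. Then $\E K_hzg=0$, and Taylor's theorem gives $g=O(h^2)$ on the support of $K_h$. Hence
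\[
\operatorname{diag}(1,hI_p)\mathcal AF-b=\Big(\frac1n\sum_i(K_hzz^T)(X_i)\Big)^{-1}\frac1n\sum_i(K_hzg)(X_i)=O_P\big(h^2(nh^p)^{-1/2}\big).
\]
The same holds for $\widetilde{\mathcal A}$, with the same $b$ and with $N\ge n$ in place of $n$. Subtracting proves the claim.

(b) Take $h=n^{-1/(2\beta+p)}$ and a smooth compactly supported $\chi$ equal to $1$ near $0$. For $t\in[-1,1]^d$, let $\Phi_t(u)=t\chi(u)$ if $s=0$, and $\Phi_t(u)=\langle t,u\rangle\chi(u)$ if $s=1$. For small $a>0$, the function $m_t=F+ah^\beta\Phi_t((\cdot-x)/h)$ lies in $\Sigma(L)$. The Kullback--Leibler divergence between the data laws under $m_t$ and $F$ is at most $Ca^2$. By Pinsker's inequality, for small $a$ and under $m=F$,
\[
\PP\{\nabla^sF(x)+ar_\infty t\in\C(x)\}\ge(1-\alpha)/2 .
\]
Integrating over $t$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mom}}
\begin{proof}
\emph{Weights.} For an i.i.d.\ or Poisson sample, the expected count in a cell is at most $\kappa\lambda$, and the expected Gram matrix is at least $(\lambda/\kappa)\int\psi\psi^T$. Bernstein's inequality, applied to the count and to each entry, shows that a cell is irregular with probability at most $Ce^{-c\lambda}$. In all our uses $\lambda\ge c\log^2N$, so this probability is $O(N^{-a})$ for every $a$. On a regular cell,
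\begin{equation}\label{eq:w}
|w_i(x)|\le\frac{C}{\lambda h^s},\qquad\Big|\sum_iw_i(x)g(x_i)-\nabla^sg(x)\Big|\le Ch^{\beta-s}\quad\text{for }g\in\Sigma(2L).
\end{equation}
The first bound follows from the lower bound on the Gram matrix. For the second, the weights reproduce the Taylor polynomial of $g$ at $x$, and the remainder is $O(h^\beta)$ at each of at most $2\kappa\lambda$ points.

\emph{One fold.} Let $h=h_k$. The folds are i.i.d.\ marked Poisson processes, and their restrictions to different cells are independent. Given the positions in a fold, each point is labeled independently with probability $\pi$. So the $Y_i^*$ are conditionally independent, with means $m(X_i)$ and variances at most $(\sigma^2+4L^2)/\pi$. Since $\pi\lambda\asymp nh^p$, \eqref{eq:w} gives, uniformly in $x$,
\begin{equation}\label{eq:fold}
|\E\widehat\theta_l(x)-\theta(x)|\le Cb_k,\qquad
\E|\widehat\theta_l(x)-\theta(x)|^2\le\frac{C}{nh^{p+2s}}+Cb_k^2\le Cb_k^2M^{1/k}=:\varsigma^2 .
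\end{equation}
The last inequality uses $nh^{2\beta+p-p/k}\ge1$. The same calculation with $k=\infty$ proves the claim about $\widehat\theta_\infty$, because $\widetilde r\le Cr_\infty$.

\emph{One group.} Condition on $T$ and $\nu$, which are independent of the pool. Put $\rho(x)=\E\widehat\theta_l(x)-T(x)$ and $D=b_k+\|e\|_k$. Then $|\rho-e|\le Cb_k$ and $\|\rho\|_k\le CD$. The mean of \eqref{eq:prod} is $\int\rho^{\otimes j}d\nu$, which is within $Cb_kD^{j-1}$ of $\mu_j$.

By independence of the folds, the total variance of the integrand at a point is at most $(|\rho|^2+\varsigma^2)^j-|\rho|^{2j}$. Use independence between cells $I$, and Minkowski's inequality within each cell. The total variance of \eqref{eq:prod} is then at most
\[
C\sum_{i=1}^j\varsigma^{2i}\sum_I\Big(\int_I|\rho|^{j-i}d\nu\Big)^2 .
\]
Let $\nu_*=\max_I\nu(I)\in[1/M,1]$. H\"older's inequality gives
\[
\sum_I\Big(\int_I|\rho|^{j-i}d\nu\Big)^2\le\Big(\max_I\int_I|\rho|^{j-i}d\nu\Big)\int|\rho|^{j-i}d\nu\le\nu_*^{1-(j-i)/k}\|\rho\|_k^{2(j-i)} .
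\]
Since $1-(j-i)/k\ge i/k$, the $i$th term of the variance is at most $Cb_k^{2i}(M\nu_*)^{i/k}D^{2(j-i)}$. So the conditional mean squared error of \eqref{eq:prod} is at most
\[
\Delta^2:=CM\nu_*\,b_k^2D^{2(j-1)} .
\]

\emph{Median.} An entry of the median has error above $y\Delta$ only if $d+1$ of the independent groups do. This has conditional probability at most $Cy^{-2(d+1)}$. Therefore $\E(W_k^{2d}\mid T,\nu)\le C(M\nu_*)^d$. Finally $M\le N/\log^2N$, so Chernoff's bound gives $\PP(M\nu_*>2\kappa)\le Me^{-c\log^2N}$. As $M\nu_*\le N$, we get $\E(M\nu_*)^d\le C$.
\end{proof}

The proof uses no property of $T$ other than boundedness and independence from the pool and from $\nu$. In particular, it applies to $T=F$ when $s=0$.

\subsection{Proof of Theorem \ref{thm:cover}}
\begin{proof}
Let $\mathcal G$ be the event that $W_kb_k\le t_k$ for all even $k\le n$. Theorem \ref{thm:mom} and Markov's inequality give $\PP(\mathcal G^c)\le\sum_k\gamma2^{-k}\le\gamma$. On $\mathcal G$, since $b_k\le t_k$,
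\[
|\widehat\mu_{k,j}-\mu_j|\le t_k(t_k+\|e\|_k)^{j-1}.
\]
We claim that $t_k+\|e\|_k\le S_k$ on $\mathcal G$. This is clear if $\|e\|_k\le(2d)^kt_k$. Otherwise,
\[
\|e\|_k^k=\langle I_d^{\otimes k/2},\mu_k\rangle\le d^{k/4}\big(|\widehat\mu_{k,k}|+t_k(2\|e\|_k)^{k-1}\big)\le d^{k/4}|\widehat\mu_{k,k}|+\tfrac12\|e\|_k^k .
\]
Thus $\|e\|_k\le2d|\widehat\mu_{k,k}|^{1/k}$, and the claim follows. Consequently, on $\mathcal G$, every certified $Q$ satisfies $\int Q(e)\,d\nu\le\alpha-2\gamma$.

Both $\widehat Q$ and $\mathcal G$ are determined by $T$, the folds and $\nu$. Given these, $X_0$ has law $\nu$, by exchangeability. So the set \eqref{eq:set} misses $\theta(X_0)$ with probability
\[
\PP\{\widehat Q(e(X_0))>U\}=\E\int\min\{1,\widehat Q(e)\}\,d\nu\le\gamma+(\alpha-2\gamma).
\]
The ball misses with probability at most $\gamma$, by Markov's inequality. Whichever set is reported, the probability of a miss is at most $\alpha$.
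\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}(a) and Corollary \ref{cor:point}}

We use the following consequence of Bernstein's inequality: an average of at least $N_0$ i.i.d.\ variables in $[0,C]$ with mean $a$ has $L^d$ norm at most $C'(a+1/N)$. Note also that $1/N\le h_2^{2\beta}\le b_2^2$. Put $\mathcal E=(\E\|e\|_{L^2(f)}^{2d})^{1/(2d)}$.

\begin{lemma}\label{lem:up}
(i) On $\mathcal P(\delta)$ we have $\mathcal E\le C(\delta^{1-s/\beta}+b_2)$.

(ii) If $F\in\Sigma(L)$, then $\E\|T-\nabla^sF\|_\infty^{2d}\le Cb_2^{2d}$.

(iii) A certified polynomial always exists, and $\{\E\V(\widehat Q)^2\}^{1/2}\le C\alpha^{-d/2}(\mathcal E+b_2/\sqrt\gamma)^d$.
\end{lemma}

\begin{proof}
Consider the first part of $\mathcal U$ and a grid of side $h\ge h_2$. All cells are regular except on an event of probability $O(N^{-a})$ for every $a$. That event is negligible, because $T$ and $\theta$ are bounded, as is $\nabla^sF$ in (ii). Off that event, apply \eqref{eq:w} to $g=\widetilde F-m$, use the Cauchy--Schwarz inequality in each cell, and integrate:
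\[
\|e\|^2_{L^2(f)}\le Ch^{2(\beta-s)}+\frac{Ch^{-2s}}{N_0}\sum_ig(\widetilde X_i)^2
\le Ch^{2(\beta-s)}+\frac{4Ch^{-2s}}{N_0}\sum_i(F-m)^2(\widetilde X_i).
\]
The second step holds because $m$ is a candidate in the definition of $\widetilde F$. Hence $\mathcal E^2\le Ch^{2(\beta-s)}+Ch^{-2s}(\delta^2+1/N)$. We may assume $\delta\le2L$. Taking $h\asymp\max\{h_2,\min(1,\delta^{1/\beta})\}$ proves (i).

If $F\in\Sigma(L)$, then $\widetilde F-F\in\Sigma(2L)$ vanishes at the points of the first part. So \eqref{eq:w} with $h=h_2$ gives (ii).

For (iii), note that $|\widehat\mu_{2,2}|\le S_2^2/(4d^2)$ and $t_2\le S_2/(8d^2)$. For $Q(t)=\alpha|t|^2/S_2^2$, the left side of \eqref{eq:cert} is therefore at most $3\alpha/8<\alpha-2\gamma$. Thus $Q$ is certified, and $\V(\widehat Q)\le V_d(S_2/\sqrt\alpha)^d+b_2^d$. The bound $|\widehat\mu_{2,2}|\le\|e\|_2^2+W_2b_2(b_2+\|e\|_2)$ gives
\[
S_2\le C(\|e\|_2+W_2b_2+t_2).
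\]
Conditioning on $T$ shows that $\E\|e\|_2^{2d}\le C(\mathcal E+b_2)^{2d}$. Theorem \ref{thm:mom} bounds the moment of $W_2$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(a)]
Averaged over $U$, the reported volume is the minimum of $\V(\widehat Q)$ and $V_d(C_\infty^*r_\infty/\sqrt\gamma)^d$. Apply parts (i) and (iii) of Lemma \ref{lem:up}, with $\alpha\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:point}]
There is $b'>0$ with $\delta^{1-s/\beta}+r_2+\widetilde r\le Cn^{-b'}r_\infty$. For small $a$ and large $n$, Theorem \ref{thm:rate}(a) gives
\[
\E\vol\widehat\C(X_0)\le Cn^{(2a-b')d}r_\infty^d\le n^{-2a}r_\infty^d .
\]
By Theorem \ref{thm:cover}, the average probability of a miss is at most $n^{-2a}$. Apply Markov's inequality in $x$ to both quantities.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}(b)}

Take the uniform design, a fixed predictor, a base function $m_0$, and a grid of side $h$. Now put $\lambda=nh^p$. A random smooth function $\Phi$ with compact support in $(0,1)^p$ defines a prior:
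\[
m(x)=m_0(x)+\Phi_I(u(x))\quad\text{for $x$ in cell $I$},
\]
where the $\Phi_I$ are independent copies of $\Phi$. If the derivatives of $\Phi$ of orders $0,\dots,\ell+1$ are bounded by $ah^\beta$, then $m-m_0\in\Sigma(Ca)$.

We use two response models. In the \emph{two-point model}, $Y=m_0(X)\pm\sigma$ with probabilities $\frac12\{1\pm(m-m_0)(X)/\sigma\}$. In the \emph{Gaussian model}, $\varepsilon\sim N(0,\sigma^2)$. Both satisfy the noise conditions of Assumption \ref{as}.

Let $\mathsf P$ be the marginal law of the data, including the random seed of the rule, under the prior defined by $\Phi$. For a rule $\C$, set
\begin{equation}\label{eq:phi}
\varphi(t)=\int\mathsf P\{\nabla^sm_0(x)+t\in\C(x)\}\,dx .
\end{equation}
Then $0\le\varphi\le1$, and $\int\varphi$ is the prior mean of $\E\vol\C(X_0)$.

\begin{lemma}\label{lem:low}
Let $q\ge2$. Let $\Phi$ and $\Phi'$ be bounded by $A\le\sigma/(2q)$ and define priors supported on $\Sigma(L)$. Assume that:

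(i) $\E\Phi=0$, and $\E\prod_{i\le j}\Phi(u_i)=\E\prod_{i\le j}\Phi'(u_i)$ for all $j<q$ and all $u_1,\dots,u_j$;

(ii) there are random elements $v$ and $\zeta$ such that, given $v$, the vector $h^{-s}\nabla^s\Phi'(u)$ has the same conditional law as $\zeta$ for all $u$ in a set of measure at least $1-\eta$, which may depend on $v$.

Then, in the two-point model, every honest rule satisfies
\[
\E\varphi(\zeta)\ge1-\alpha-\eta-\epsilon,\qquad \epsilon^2=C\{\lambda A^2+M(\lambda A^2)^q\}.
\]
The same holds in the Gaussian model if $\lambda\ge1$. If $\Phi$ and $\Phi'$ have the same law, one may take $\epsilon^2=C\lambda A^2$ in both models, for every $\lambda$.
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$, and condition on the covariates. Consider a cell with $n_I$ labeled points. Let $a$ and $a'$ be the vectors of values of $\Phi$ and $\Phi'$ at these points. Let $L_a$ be the likelihood ratio of the responses with respect to their law at $a=0$, and write $\E_0$ for expectation under that law. In the two models, respectively,
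\[
\E_0L_aL_b=\prod_i(1+a_ib_i)\qquad\text{and}\qquad\E_0L_aL_b=\sum_{j\ge0}\frac{\langle a^{\otimes j},b^{\otimes j}\rangle}{j!}.
\]
Let $\bar L=\E L_a$ and $\bar L'=\E L_{a'}$ be the mixtures. In the expansion of $\E_0(\bar L-\bar L')^2$, all terms of degree below $q$ vanish, by (i). Moreover $\bar L\ge e^{-n_IA^2}$. This follows from Jensen's inequality, $\E a=0$, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. So the squared Hellinger distance satisfies
\[
\mathsf H^2=\E_0\big(\sqrt{\bar L}-\sqrt{\bar L'}\big)^2\le e^{n_IA^2}\E_0(\bar L-\bar L')^2\le4e^{n_IA^2}\sum_{j\ge q}B_jA^{2j},
\]
where $B_j=\binom{n_I}{j}$ in the two-point model and $B_j=n_I^j/j!$ in the Gaussian model.

If $n_IA^2\le1$, the inequality $B_{q+i}\le B_qn_I^i/i!$ gives $\mathsf H^2\le CB_qA^{2q}$. If $n_IA^2>1$, then $n_I\ge q$ and $B_qA^{2q}\ge q^{-q}$, so the same bound follows from $\mathsf H^2\le2$. Next, $\E B_q\le C\lambda^q$ in the two-point model, and also in the Gaussian model when $\lambda\ge1$. The same argument with $q=1$ compares $\Phi$ with any fixed function bounded by $A$. It gives $\E\mathsf H^2\le C\lambda A^2$ in both models.

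Given the covariates, cells are independent, and squared Hellinger distance is subadditive over products. Now take the prior defined by $\Phi'$ and condition on its component $\Phi'_I$ in one cell. The resulting data law is within total variation $\epsilon$ of $\mathsf P$, whatever $I$ and $\Phi_I'$ are. If the two priors are equal, only the cell $I$ contributes to this distance. Averaging \eqref{eq:honest} over the prior defined by $\Phi'$ therefore gives
\[
1-\alpha\le\epsilon+\E_{\Phi'}\int\mathsf P\{\nabla^sm_0(x)+h^{-s}\nabla^s\Phi'(u(x))\in\C(x)\}\,dx .
\]
By (ii), after conditioning on $v$, the last term is at most $\eta+\E\varphi(\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(b)]
Let $\eta=(1-\alpha)/4$ and $m_0=0$. Fix $\chi\in C_c^\infty((0,1)^p)$ equal to $1$ on an open set of measure at least $1-\eta$. For $\xi$ uniform on $[-1,1]^d$ and a small constant $a$, put
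\[
\Phi'(u)=ah^\beta\xi\chi(u)\quad(s=0),\qquad\Phi'(u)=ah^\beta\langle\xi,u\rangle\chi(u)\quad(s=1).
\]
Condition (ii) of Lemma \ref{lem:low} holds with $\zeta=ah^{\beta-s}\xi$. Whenever $\epsilon\le\eta$, we obtain $\int\varphi\ge2\eta(2ah^{\beta-s})^d$. We use this in three ways.

First take $F=0$, $\Phi=0$, $q=2$ and $h=[n^{-2/(4\beta+p)}]$. Then $\lambda A^2\le Ca^2M^{-1/2}$, so $\epsilon\le\eta$ for small $a$. This gives the bound $cr_2^d$ at $m=F$. Here $\lambda\ge1$ if $p\le4\beta$.

Second, for $\delta>0$, take $F=0$, $\Phi$ distributed as $\Phi'$, and $h=[\min\{\delta^{1/\beta},n^{-1/(2\beta+p)}\}]$. For small $a$, every realization has $|m-F|\le\delta$, and $\lambda A^2\le Ca^2$. This gives $c\min\{\delta^{1-s/\beta},r_\infty\}^d$.

Third, draw $m$ from the prior defined by $\Phi'$ and set $F=m$, with $h\asymp N^{-1/p}$ and $2Nh^p\le\eta$. The data depend on $\Phi'_I$ only if one of the at most $2N$ covariates falls in $I$. So conditioning on $\Phi'_I$ changes the data law by at most $\eta$ in total variation. The last step in the proof of Lemma \ref{lem:low} applies with $\epsilon=\eta$, and gives $cN^{-d(\beta-s)/p}$.

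All three bounds are averages over problems in $\mathcal P(\delta)$. Their maximum is at least the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of part (a)]
Let $e^\circ=\nabla^s(m_n-F_n)$. The variables $|e^\circ(X)/\tau_n|^k$ are uniformly integrable. The weak law of large numbers for triangular arrays gives, for $j\le k$,
\[
\int(e^\circ/\tau_n)^{\otimes j}d\nu\to\int t^{\otimes j}dG(t)\quad\text{in probability.}
\]
Lemma \ref{lem:up}(ii) gives $\|e-e^\circ\|_\infty=O_P(b_2)=o_P(\tau_n)$. (If $T=F$, then $e=e^\circ$.) Since $b_k=o(\tau_n)$, Theorem \ref{thm:mom} shows that $\widehat\mu_{k,j}/\tau_n^j$ has the same limit. In addition, $t_k=o(\tau_n)$ and $S_k=O_P(\tau_n)$.

Let $Q\ge0$ have degree at most $k$ and satisfy $\int Q\,dG<\alpha$. For the polynomial $Q(\cdot/\tau_n)$, the left side of \eqref{eq:cert} tends to $\int Q\,dG$ in probability. So this polynomial is certified with probability tending to one, and in that case
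\[
\tau_n^{-d}\V(\widehat Q)\le\V(Q)+(b_2/\tau_n)^d .
\]
We also have $\mathcal E=O(\tau_n)$, by Lemma \ref{lem:up}(ii) and the profile condition. By Lemma \ref{lem:up}(iii), $\tau_n^{-d}\V(\widehat Q)$ is bounded in $L^2$. Hence $\limsup\tau_n^{-d}\E\vol\widehat\C(X_0)\le\V(Q)$.

It remains to allow $\int Q\,dG=\alpha$. Choose $c_0>0$ such that $Q_0=c_0|t|^2$ has $\int Q_0\,dG<\alpha$. Apply the above to $(1-y)Q+yQ_0$ for $y\in(0,1)$. By convexity, its value of $\V$ is at most $(1-y)\V(Q)+y\V(Q_0)$. Let $y\to0$ and take the infimum over $Q$.
\end{proof}

For the lower bound we need the following form of the duality in \cite{isii}.

\begin{lemma}\label{lem:dual}
Let $J$ be an interval and $\phi:J\to[0,1]$. Let $H$ be a law on $J$ with finite $j$th moment and at least $j+1$ support points. Suppose that $\int\phi\,dH'\ge b$ for every finitely supported law $H'$ on $J$ with the same first $j$ moments as $H$. Then some polynomial $P$ of degree at most $j$ satisfies $P\le\phi$ on $J$ and $\int P\,dH\ge b$.
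\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex hull of $\{(y,\dots,y^j):y\in J\}$. The moment vector of $H$ lies in the interior of $\mathcal K$. Otherwise a separating hyperplane would give a nonzero polynomial of degree at most $j$, nonnegative on $J$, with zero integral under $H$. It would have $j+1$ roots, which is impossible.

To each point of $\mathcal K$ assign the infimum of $\int\phi\,dH'$ over finitely supported $H'$ with that moment vector. This function is finite and convex. It therefore has an affine minorant that touches it at the moment vector of $H$. Evaluating the minorant at $(y,\dots,y^j)$ defines $P(y)$.
\end{proof}

\begin{proof}[Proof of part (b)]
Write $G$ as the law of $\mu+\xi v$ with $\E\xi=0$, where $v=1$ if $d=1$ and $v=B\omega$ if $d\ge2$. Put $z(u)=u_1$ in the first case and $z(u)=\langle v,u\rangle$ in the second. Let
\[
q=k+2,\qquad h=[n^{-1/(2\beta+p-p/q)}].
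\]
Take $m_0=F_n+\tau_n\mu$ if $s=0$, and $m_0(x)=F_n(x)+\tau_n\langle\mu,x\rangle$ if $s=1$.

\emph{Step 1: a prior with error law close to $G$.} Fix a large integer $R$. Let $H_R$ be the law of
\[
\xi^R=\xi\mathbf 1\{|\xi|\le R\}-c_R,\qquad c_R=\E\,\xi\mathbf 1\{|\xi|\le R\}.
\]
It is centered and supported in $J_R=[-2R,2R]$. As $R\to\infty$, we have $c_R\to0$, and $\xi^R\to\xi$ almost surely and in $L^k$.

Choose $g\in C_c^\infty((0,1))$ with values in $[0,1]$ and equal to $1$ on $[1/R,1-1/R]$. Choose $\chi\in C_c^\infty((0,1)^p)$ with values in $[0,1]$, equal to $1$ on $[R^{-1/2},1-R^{-1/2}]^p$, and with $|\nabla\chi|\le C\sqrt R$. For i.i.d.\ $\xi_i\sim H_R$, independent of $v$, define
\[
\Psi(z)=\int_0^z\sum_{i\in\mathbb Z}\xi_i\,g(Ry-i)\,dy,\qquad
\Phi(u)=\begin{cases}\tau_n\chi(u)\Psi'(z(u)),&s=0,\\ \tau_nh\,\chi(u)\Psi(z(u)),&s=1,\end{cases}
\]
where $\Psi'$ is the derivative of $\Psi$. Then $\Gamma=\tau_n^{-1}h^{-s}\nabla^s\Phi$ does not depend on $n$. It equals $\chi\Psi'(z)v$, plus $\Psi(z)\nabla\chi$ when $s=1$.

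The norm $|v|$ lies between two positive constants. So, for $u$ uniform on the cube, $z(u)$ has bounded range and bounded density, uniformly in $v$. Given $v$, it follows that
\begin{equation}\label{eq:plateau}
\Gamma(u)=\xi_{\lfloor Rz(u)\rfloor}\,v
\end{equation}
outside a set of $u$ that depends only on $v$ and has measure at most $\eta_R=C/\sqrt R$.

Next, $\Psi(z(u))$ is a sum of at most $CR$ of the $\xi_i$, with coefficients of size at most $1/R$. The Marcinkiewicz--Zygmund inequality bounds its $L^k$ norm, given $v$, by $C/\sqrt R$. Hence $\E(|\Gamma(u)|^k\mid v)\le C$ for all $u$, with $C$ independent of $R$.

Let $G_R$ be the law of $\mu+\Gamma(u)$ for random $\Gamma$ and independent uniform $u$. The exceptional set in \eqref{eq:plateau} contributes $O(\eta_R)$ to its mass and to its $k$th moment. Therefore $G_R\to G$ in the Wasserstein distance of order $k$.

\emph{Step 2: indistinguishable alternatives.} Let $H'$ be any law on $J_R$ with the same first $k+1$ moments as $H_R$. Define $\Phi'$ in the same way as $\Phi$, with $\xi_i\sim H'$. Given $v$, both functions are linear in the independent $\xi_i$. So condition (i) of Lemma \ref{lem:low} holds with $q=k+2$. By \eqref{eq:plateau}, condition (ii) holds with $\eta=\eta_R$ and $\zeta=\tau_n\xi'v$, where $\xi'\sim H'$ is independent of $v$.

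Keep $R$ fixed and let $n\to\infty$. Since $\tau_n=o(r_q)$, the derivatives of $\Phi$ and $\Phi'$ of orders $0,\dots,\ell+1$ are $O(\tau_nh^s)=o(h^\beta)$, uniformly in $H'$. Thus both priors are eventually supported on $\Sigma(L)$, and
\[
\lambda A^2=o(nh^{2\beta+p})=o(M^{-1/q}).
\]
So $\epsilon\to0$ in Lemma \ref{lem:low}, uniformly in $H'$. If $p\le2\beta q$, then $\lambda\ge1$ and the Gaussian model may be used.

\emph{Step 3: restriction to the required profile.} For a realization $m$ of the prior defined by $\Phi$, the law of $\nabla^s(m-F_n)(X)/\tau_n$ is an average of $M$ i.i.d.\ random laws on a fixed compact set. Their mean is $G_R$. By the law of large numbers, for large $n$ this average is within Wasserstein distance $1/R$ of $G_R$ with prior probability at least $1-1/R$.

Condition the prior on this event, and let $\varphi_n$ be the function \eqref{eq:phi} for the conditioned prior. Conditioning changes that function by at most $1/R$ at each point. Put $\phi_n(y)=\E\varphi_n(\tau_nyv)$ for $y\in\R$. Step 2 shows that, for all $n$ beyond a threshold depending on $R$,
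\begin{equation}\label{eq:all}
\int\phi_n\,dH'\ge1-\alpha-\eta_R-2/R\qquad\text{for every $H'$ as in Step 2.}
\end{equation}
Now let $R=R(n)\to\infty$ slowly enough that these statements hold for all large $n$. Every sequence of realizations of the conditioned priors then has error profile $(\tau_n,G)$. Since $\int\varphi_n$ is the mean of $\E\vol\C_n(X_0)$ over these realizations, it suffices to prove
\begin{equation}\label{eq:goal}
\liminf\tau_n^{-d}\int\varphi_n\ge\Lambda_k(G).
\end{equation}

\emph{Step 4: extraction of a polynomial.} Pass to a subsequence that attains the limit inferior. Choose $R_0$ so that $(-R_0,R_0)$ contains $k+2$ support points of $\xi$. Apply Lemma \ref{lem:dual} to \eqref{eq:all} and write $Q_n=1-P$. This polynomial has degree at most $k+1$, and
\[
Q_n\ge1-\phi_n\ge0\ \text{ on }J_R,\qquad \E Q_n(\xi^R)\le\alpha+o(1).
\]
The map $Q\mapsto\E|Q(\xi)|\mathbf 1\{|\xi|\le R_0\}$ is a norm on polynomials of degree at most $k+1$. The last display bounds $Q_n(\cdot-c_R)$ in this norm. So, along a further subsequence, $Q_n$ converges coefficientwise to a polynomial $Q$.

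The limit $Q$ is nonnegative on all of $\R$. As $k+1$ is odd, its degree is at most $k$. Fatou's lemma gives $\E Q(\xi)\le\alpha$, and for every $y$,
\[
\liminf\phi_n(y)\ge(1-Q(y))_+ .
\]

If $d=1$, then $Q(\cdot-\mu)$ is feasible in \eqref{eq:Lambda}, and $\tau_n^{-1}\int\varphi_n=\int\phi_n$. Fatou's lemma gives \eqref{eq:goal}.

If $d\ge2$, then $\phi_n$ is even and $\xi$ is symmetric. We may therefore replace $Q$ by its even part, keeping all the properties above. Then $\widetilde Q(t)=Q(|B^{-1}(t-\mu)|)$ is a polynomial on $\R^d$, and it is feasible in \eqref{eq:Lambda}. Polar coordinates and Fatou's lemma give
\[
\liminf\tau_n^{-d}\int\varphi_n=\liminf\ dV_d|\det B|\int_0^\infty\phi_n(y)y^{d-1}dy\ge\V(\widetilde Q)\ge\Lambda_k(G).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
(a) A feasible quadratic with finite $\V$ has the form $Q(t)=a+(t-t_0)^TD(t-t_0)$, with $0\le a<\alpha$ and $D\succ0$. Direct integration gives
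\[
\V(Q)=\frac{2V_d}{d+2}(1-a)^{1+d/2}(\det D)^{-1/2}.
\]
Feasibility implies $\operatorname{tr}(D\Omega)\le\alpha-a$, and hence $\det(D\Omega)\le\{(\alpha-a)/d\}^d$. Equality is attained when $t_0$ is the mean of $G$ and $D=(\alpha-a)\Omega^{-1}/d$. The function $(1-a)^{1+d/2}(\alpha-a)^{-d/2}$ has nonnegative derivative when $d+2a\ge(d+2)\alpha$. So $a=0$ is optimal.

(b) The sequence $\Lambda_k(G)$ is nonincreasing by definition. For feasible $Q$, the function $(1-Q)_+$ takes values in $[0,1]$ and has $G$-integral at least $1-\alpha$. By the Neyman--Pearson lemma, $\V(Q)$ is at least the volume of the chi-square ellipsoid. The inequality is strict, because a continuous function cannot equal the indicator of the ellipsoid almost everywhere. The feasible set is compact, since $\int|Q|\,dG$ is a norm, and $\V$ is lower semicontinuous. So the infimum is attained, and it too is strictly larger.

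For the limit, write $G$ as the law of $\mu+\xi\Omega^{1/2}\omega$, with $\xi$ symmetric and $\xi^2\sim\chi_d^2$. Fix $y_0>\{\chi_d^2(1-\alpha)\}^{1/2}$. Choose an even continuous $\phi:\R\to[0,1]$, supported in $[-y_0,y_0]$, with $\E\phi(\xi)>1-\alpha$.

The law of $\xi$ is determined by its moments. By the method of moments, for large $k$ every law $H'$ that shares its first $k$ moments has $\int\phi\,dH'\ge1-\alpha$. Lemma \ref{lem:dual} with $J=\R$ gives a polynomial $P\le\phi$ with $\E P(\xi)\ge1-\alpha$, and we may take $P$ even. Then $Q(t)=1-P(|\Omega^{-1/2}(t-\mu)|)$ is feasible, and $\V(Q)\le V_dy_0^d\sqrt{\det\Omega}$. Let $y_0$ decrease to $\{\chi_d^2(1-\alpha)\}^{1/2}$.
\end{proof}

\end{document}
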